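# Best conditioned solutions and distance to ill-posedness for multifold conic systems with arbitrary norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a finite-dimensional system $A_jy\in K_j$, $j=1,\dots,r$, in $m$ variables, where the $K_j$ are regular closed convex cones. Cheung, Cucker, and Peña proved that, when every $K_j$ has width one, the distance to ill-posedness equals the absolute value of the best condition value of a point. We determine what happens without this hypothesis. For arbitrary norms, weights, and rigid blocks, the best constant relating the two quantities is the smallest *$m$-width* of a nonrigid cone, an invariant introduced here. We compute it for all symmetric cones with spectral norms. In particular, the identity remains exact for Euclidean second-order cones of dimension greater than $m$. For real semidefinite cones with Frobenius norms the loss is less than $(2m)^{1/4}$, whatever the sizes of the matrices. We also characterize the compact convex perturbation sets containing zero for which the identity holds. Finally, for products of a fixed cone of width $\tau<1$, with $m$ and $r$ unbounded, it is NP-hard to approximate the distance to ill-posedness within any fixed factor smaller than $1/\tau$.

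**Key words.** condition numbers, conic systems, distance to ill-posedness, symmetric cones

**AMS subject classifications.** Primary, 90C25; Secondary, 90C31, 90C60

## 1. Introduction

### 1.1. Multifold systems and norm compatibility

Let $Y,X_1,\dots,X_r$ be nonzero finite-dimensional real normed spaces, and put $m=\dim Y$. Let $K_j\subseteq X_j$ be *regular* cones, that is, closed, convex, and pointed cones with nonempty interior. Write $X=\prod X_j$ and $K=\prod K_j$. A linear map $A=(A_1,\dots,A_r)\in L(Y,X)$ defines the multifold system

$$A_jy\in K_j,\qquad j=1,\dots,r. \tag{1.1}$$

A *strict solution* is a point $y$ with $Ay\in\operatorname{int}K$. The maps having one form an open set $\mathcal D$. By separation, $A\in\mathcal D$ if and only if $A^*x\ne0$ for every nonzero $x$ in the dual cone $K^*$. The closure $\overline{\mathcal D}$ consists of the maps for which (1.1) has a nonzero solution. The elements of $\Sigma=\partial\mathcal D$ are called *ill-posed*.

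Renegar [17] measures the condition of $A$ by its distance to $\Sigma$. Cheung and Cucker [7] measure it, for polyhedral systems, by the quality of a best solution. Cheung, Cucker, and Peña [8, Thms. 1.1 and 1.2] proved that the two approaches agree for (1.1) under a *norm compatibility condition*. This condition requires each $K_j$ to have width one, where the *width* of a cone is

$$\tau(K)=\max\{t:\mathbb B(a,t)\subseteq K,\ \|a\|=1\}$$

and $\mathbb B(a,t)$ is the closed ball with center $a$ and radius $t$. It excludes every Euclidean norm on a block of dimension at least two.

For other norms, inequalities in terms of widths are available; see Freund and Vera [11] and [8, Rem. 2.2(ii)]. These can deteriorate with the dimensions of the blocks. Peña [14] and Lewis [12] give exact formulas for structured distances in arbitrary norms, but the solution in their formulas depends on the direction of perturbation. Peña and Roshchina [15] develop a data-independent distance for arbitrary norms, and identify it with the quality of a most interior solution for the norm induced by the cone, which is compatible.

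This paper finds the exact worst-case ratio between the two measures, for every choice of cones and norms. Norm compatibility turns out to be necessary for the identity on nonrigid blocks of dimension at most $m$. On larger blocks the identity can hold for cones of arbitrarily small width.

Several ideas come from elsewhere. Bertsimas, Goyal, and Lu [6] relate the quality of static solutions in robust linear optimization to the convexity of a transform of the uncertainty set, and Lemma 3.2 is in that spirit. Our counts of face dimensions follow Barvinok [4] and Pataki [13]. The connection between convex projections and low-dimensional faces appears in work of Barov, Cobb, and Dijkstra [3]. The encoding of two-prover games as continuous optimization problems goes back to [5, 10].

### 1.2. Statement of the main results

A *perturbation set* is a compact convex set $\mathcal U\subseteq L(Y,X)$ containing $0$. The size of a perturbation $\Delta$ is $|\Delta|=\inf\{t>0:\Delta\in t\mathcal U\}$, with $\inf\emptyset=+\infty$. Define the *distance to ill-posedness* and the *condition value* of $y\neq0$ by

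$$\rho(A)=\inf\{|\Delta|:A+\Delta\in\Sigma\},\qquad v_A(y)=\pm\inf\{|\Delta|:(A+\Delta)y\in\partial K\},$$

where the plus sign is taken when $Ay\in K$. The *best conditioned value* is

$$\overline v_A=\sup_{y\ne0}v_A(y).$$

The principal example uses operator norms and weights $\alpha\in\mathbb R^r_+\setminus\{0\}$:

$$\mathcal U_\alpha=\{\Delta:\|\Delta_j\|\le\alpha_j,\ j=1,\dots,r\}.$$

A block with $\alpha_j=0$ is *rigid*. When no block is rigid,

$$\rho(A)=\min_{\widetilde A\in\Sigma}\max_j\frac{\|A_j-\widetilde A_j\|}{\alpha_j},\qquad v_A(y)=\min_j\frac{d_j(A_jy)}{\alpha_j\|y\|}, \tag{1.2}$$

where $d_j$ is the signed distance to $\partial K_j$, positive inside $K_j$. Under norm compatibility these are the quantities of [8] (see section 2.3).

We now define the invariant that replaces the width. Let $K$ be a regular cone in a normed space $X$. For $x\in K^*$ put

$$\nu(x)=\sup\Big\{\sum_i\|x_i\|^*:\ x=\sum_ix_i,\ x_i\in K^*\Big\},$$

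the sums being finite. An *$m$-slice* of $K^*$ is a nonempty set of the form

$$S=\{x\in K^*:\langle x,a\rangle=1,\ Px=0\},\qquad a\in\operatorname{int}K,\quad P\in L(X^*,\mathbb R^{m-1}). \tag{1.3}$$

Such a set is compact. The *$m$-width* of $K$ is

$$\tau_m(K)=\inf_{S\text{ an }m\text{-slice}}\ \frac{\max_{x\in S}\|x\|^*}{\sup_{x\in S}\nu(x)}.$$

Proposition 2.1 shows that $\tau(K)\le\tau_m(K)\le1$. The following four theorems are proved in section 3.

**Theorem 1.1.** *Let the norms on $Y,X_1,\dots,X_r$ be arbitrary, let $\mathcal U=\mathcal U_\alpha$ with $\alpha\in\mathbb R^r_+\setminus\{0\}$, and put*

$$\theta=\min_{j:\,\alpha_j>0}\tau_m(K_j).$$

*If $A\notin\mathcal D$, then $\overline v_A=-\rho(A)$. If $A\in\mathcal D$, then*

$$\theta\,\rho(A)\le\overline v_A\le\rho(A). \tag{1.4}$$

*For every choice of cones, norms, and weights the constant is optimal:*

$$\inf_{A\in\mathcal D}\frac{\overline v_A}{\rho(A)}=\theta.$$

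*In particular, $|\overline v_A|=\rho(A)$ for all $A$ if and only if $\tau_m(K_j)=1$ for every nonrigid block.*

Thus losses do not accumulate over the blocks. The optimal constant is also independent of the norm on $Y$, of the sizes of the positive weights, and of the rigid cones.

For symmetric cones the constant has a closed form. Let $X$ be a Euclidean Jordan algebra of rank $q$, and let $\lambda(x)\in\mathbb R^q$ list the eigenvalues of $x$ in decreasing order [9]. A *spectral norm* is a norm $\|x\|=g(\lambda(x))$, where $g$ is a norm on $\mathbb R^q$ invariant under permutations and sign changes. Let $\mathbf 1_k\in\mathbb R^q$ consist of $k$ ones followed by zeros.

**Theorem 1.2.** *Let $K$ be the cone of squares of a Euclidean Jordan algebra with spectral norm $g\circ\lambda$. Let $k$ be the largest rank of an element lying in a face of $K$ of dimension at most $m$. Then*

$$\tau_m(K)=\frac{g(\mathbf 1_1)}{g(\mathbf 1_k)}.$$

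Next we allow any perturbation set. This covers every norm on $L(Y,X)$, as well as componentwise and sparse perturbations. Fix any $e\in\operatorname{int}K$ and define the compact sets

$$Z=\{(x,\Delta^*x):x\in K^*,\ \langle x,e\rangle=1,\ \Delta\in\mathcal U\}\subseteq X^*\times Y^*,\qquad G=\operatorname{conv}Z.$$

Let $A^{[l]}=(A,\dots,A)$ be the system consisting of $l$ independently perturbed copies of $A$. Its cone is $K^l$ and its perturbation set is $\mathcal U^l$.

**Theorem 1.3.** *For any perturbation set $\mathcal U$, the following are equivalent:*

(a) *$|\overline v_A|=\rho(A)$ for all $A\in L(Y,X)$.*

(b) *Every linear image of $Z$ in $\mathbb R^m$ is convex.*

(c) *Every face of $G$ of dimension less than $m$ is contained in $Z$.*

*Whether or not these conditions hold, every $A$ satisfies*

$$|\overline v_A|=\rho(A^{[m]}). \tag{1.5}$$

*In general, fewer than $m$ copies do not suffice.*

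Here and below, a convex set counts as a face of itself.

Our last result concerns systems with many variables. For these, no polynomial-time estimate of $\rho(A)$ improves on the constant in (1.4), unless P = NP.

**Theorem 1.4.** *Fix a norm on $\mathbb R^n$, a regular cone $K_0\subseteq\mathbb R^n$ with $\tau(K_0)<1$, and $\gamma\in(\tau(K_0),1)$. Consider rational inputs $A\in\mathcal D$, where $K=K_0^r$, the space $Y=\mathbb R^m$ is Euclidean, $\mathcal U=\mathcal U_\alpha$, and $m,r$ are part of the input. For each of the three choices*

$$\alpha_j=1,\qquad\alpha_j=\max_i\|A_i\|,\qquad\alpha_j=\|A_j\|,$$

*it is NP-hard to compute a rational number $\xi$ with $\gamma\rho(A)\le\xi\le\rho(A)$.*

### 1.3. Geometric interpretation

Let $A\in\mathcal D$. Then $\rho(A)$ is the supremum of the $t$ for which each system in $A+t\mathcal U$ has a strict solution. The value $\overline v_A$ is the supremum of the $t$ for which these systems have a *common* strict solution. Theorem 1.1 gives the exact worst-case cost of asking for a common solution.

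For $\mathcal U=\mathcal U_\alpha$ with positive weights, (1.2) gives

$$1/\overline v_A=\min\{\|y\|:\mathbb B(A_jy,\alpha_j)\subseteq K_j,\ j=1,\dots,r\}.$$

This is a convex program. In contrast, $1/\rho(A)$ is the maximum of a convex function over a convex set; see (3.2). The map $A^*$ takes only $m$ linear measurements of a dual vector, so it cannot distinguish the points of a suitable $m$-slice. This is why the $m$-width compares maxima over slices, whereas the width compares values at single points.

## 2. The $m$-width and examples

### 2.1. Cones and norms

In this subsection $K$ is a regular cone in a normed space $X$.

**Proposition 2.1.** *We have*

$$\tau(K)=\inf_{x\in K^*\setminus\{0\}}\frac{\|x\|^*}{\nu(x)}. \tag{2.1}$$

*Moreover, $1=\tau_1(K)\ge\tau_2(K)\ge\cdots\ge\tau(K)>0$, and $\tau_m(K)=\tau(K)$ when $m\ge\dim X$.*

*Proof.* Let $W$ be the convex hull of the unit vectors of $K^*$. The inclusion $\mathbb B(a,t)\subseteq K$ holds if and only if $\langle x,a\rangle\ge t$ on $W$. By the minimax theorem,

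$$\tau(K)=\max_{\|a\|\le1}\min_{x\in W}\langle x,a\rangle=\min_{x\in W}\|x\|^*.$$

The points of $W$ are the quotients $\sum x_i/\sum\|x_i\|^*$ with $x_i\in K^*\setminus\{0\}$. This proves (2.1), which implies $\tau_m(K)\ge\tau(K)$.

Every $m$-slice is an $(m+1)$-slice, so the sequence is nonincreasing. When $m\ge\dim X$, each nonzero point of $K^*$ forms an $m$-slice, so $\tau_m(K)=\tau(K)$.

Finally, let $S$ be the $1$-slice defined by $a$, and let $\mu=\max_S\|\cdot\|^*$. Then $\|x\|^*\le\mu\langle x,a\rangle$ on all of $K^*$. Hence $\sup_S\nu=\mu$, and $\tau_1(K)=1$. ∎

**Proposition 2.2.** *Let $E_m$ be the union of the faces of $K^*$ of dimension at most $m$. Then*

$$\tau_m(K)\le\inf_{x\in E_m\setminus\{0\}}\frac{\|x\|^*}{\nu(x)}. \tag{2.2}$$

*If some $c\in X$ satisfies $\|x\|^*=\langle x,c\rangle$ on all extreme rays of $K^*$, then $\nu=\langle\cdot,c\rangle$ and equality holds in (2.2).*

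*Proof.* Let $x_0$ be a unit vector in a face $F$ with $\dim F\le m$. Choose $P\in L(X^*,\mathbb R^{m-1})$ with $\ker P\cap\operatorname{span}F=\mathbb Rx_0$. Let $W$ be the convex hull of the unit vectors of $K^*\cap\ker P$, and let $0<s<1$.

We claim that $sx_0\notin W+K^*$. Otherwise $sx_0=\sum\beta_ix_i+u$, where $u\in K^*$, $\beta_i>0$, $\sum\beta_i=1$, and the $x_i$ are unit vectors of $K^*\cap\ker P$. Since $F$ is a face, each $x_i$ lies in $F$ and therefore equals $x_0$. Then $u=(s-1)x_0$, contradicting the pointedness of $K^*$.

The set $W+K^*$ is closed and convex. Separating it from $sx_0$ gives $a\in K$ with

$$s\langle x_0,a\rangle<\min_{x\in W}\langle x,a\rangle.$$

After a small perturbation and a rescaling, we may assume that $a\in\operatorname{int}K$ and $\langle x_0,a\rangle=1$. The slice (1.3) then contains $x_0$, and its points have norm at most $1/s$. Hence $\tau_m(K)\le1/(s\nu(x_0))$. Letting $s\uparrow1$ proves (2.2).

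Now let $c$ be as in the statement. Every $x\in K^*$ is a finite sum of points on extreme rays. This gives $\|x\|^*\le\langle x,c\rangle\le\nu(x)$. Applying the first inequality to each term of an arbitrary decomposition gives $\nu(x)\le\langle x,c\rangle$.

So $\nu$ is linear and attains its maximum over an $m$-slice $S$ at an extreme point $x$ of $S$. The face of $K^*$ containing $x$ in its relative interior has dimension at most $m$. Otherwise the $m$ equations in (1.3) would allow a segment in $S$ centered at $x$. Thus $x\in E_m$, and

$$\frac{\max_S\|\cdot\|^*}{\max_S\nu}\ge\frac{\|x\|^*}{\nu(x)}.\qquad ∎$$

### 2.2. Examples

The first three examples apply Theorem 1.2.

*Example 1 (nonnegative orthant).* For $\mathbb R^n_+$ with the $\ell_p$-norm, $\tau_m=\min\{m,n\}^{-1/p}$.

*Example 2 (second-order cone).* Let $K=\{(x_0,\bar x)\in\mathbb R^n:x_0\ge\|\bar x\|_2\}$ with $n\ge2$. The eigenvalues are $x_0\pm\|\bar x\|_2$, so the Euclidean norm is spectral. All nonzero proper faces are rays. Hence, for the Euclidean norm,

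$$\tau_m(K)=\begin{cases}1&\text{if }m<n,\\ 1/\sqrt2&\text{if }m\ge n.\end{cases}$$

For a product of such cones, the identity $|\overline v_A|=\rho(A)$ therefore holds for all $A$ exactly when every nonrigid block has dimension greater than $m$. None of these blocks is norm compatible.

*Example 3 (semidefinite cone).* The faces of $\mathbf S^n_+$ are copies of $\mathbf S^k_+$ and have dimension $k(k+1)/2$. For the Schatten $p$-norm,

$$\tau_m(\mathbf S^n_+)=k^{-1/p},\qquad k=\min\Big\{n,\Big\lfloor\frac{\sqrt{8m+1}-1}{2}\Big\rfloor\Big\},$$

whereas the width is $n^{-1/p}$. For any number of semidefinite blocks with Frobenius norms, we obtain

$$|\overline v_A|\le\rho(A)\le(2m)^{1/4}\,|\overline v_A|.$$

*Example 4 (cones generated by balls).* Let $X$ carry any norm. Let $C\subseteq X$ be a nonempty compact convex set with $\operatorname{dist}(0,C)>1$, and let $K$ be the cone generated by $C+\mathbb B(0,1)$. Then

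$$m+\dim C<\dim X\quad\Longrightarrow\quad\tau_m(K)=1.$$

To see this, put $\psi(x)=\min_{c\in C}\langle x,c\rangle$. We have $K^*=\{x:\|x\|^*\le\psi(x)\}$. Since $\psi$ is superadditive, $\nu\le\psi$.

Let $x$ belong to the slice (1.3). By the dimension assumption, there is $d\ne0$ such that $\langle d,a\rangle=0$, $Pd=0$, and $d$ is constant on $C$. Changing the sign of $d$ if necessary, take this constant to be nonnegative. The last point $x'$ of $S$ on the ray $x+\mathbb R_+d$ satisfies

$$\|x'\|^*=\psi(x')\ge\psi(x)\ge\nu(x),$$

which proves the claim.

If $C=\{c\}$ and $m<\dim X$, Proposition 2.2 gives $\nu=\langle\cdot,c\rangle$, and (2.1) gives $\tau(K)=1/\|c\|$. So every normed space of dimension greater than $m$ contains cones of arbitrarily small width for which the identity is exact.

### 2.3. Condition numbers and the choice of weights

Suppose that $\|e_j\|=1$ and $\mathbb B(e_j,1)\subseteq K_j$, as in [8]. The function $\lambda^j_{\min}(a)=\max\{t:a-te_j\in K_j\}$ is $1$-Lipschitz [8, Prop. 2.1] and vanishes on $\partial K_j$. Also, $a-\lambda^j_{\min}(a)e_j\in\partial K_j$. Hence $\lambda^j_{\min}=d_j$. Since $\tau_m(K_j)=1$, Theorem 1.1 contains [8, Thm. 1.1].

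It also contains the identity of [8, Thm. 1.2], which concerns rigid blocks and $A\notin\Sigma$. There one maximizes the minimum in (1.2), taken over the nonrigid blocks, subject to the rigid constraints. For $A\in\mathcal D$ the result is $\overline v_A$, because strict solutions are dense among solutions. For $A\notin\overline{\mathcal D}$ the objective equals $v_A(y)$ where the rigid constraints hold, and $v_A(y)=-\infty$ elsewhere.

The weights in (1.4) may depend on $A$. The choice $\alpha_j=\max_i\|A_i\|$ makes $1/\rho(A)$ Renegar's condition number for the maximum norm on $X$. The choice $\alpha_j=\|A_j\|$ gives the block-normalized condition number of [7, 8].

*Remark 2.3.* When $\theta<1$, a different condition value depending only on $Ay/\|y\|$ cannot restore the identity. Fix $\alpha$, and suppose that $\phi:X\to\mathbb R$ satisfies $\phi(Ay)\le\rho(A)$ for every $A\in\mathcal D$ and every strict solution $y$ of norm one. Choose a unit vector $y^*\in Y^*$ with $\langle y^*,y\rangle=1$, and put $A'=\langle y^*,\cdot\rangle Ay$. By (3.2) below,

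$$\rho(A')=\max\Big\{t:\langle x,Ay\rangle\ge t\sum_j\alpha_j\|x_j\|^*\text{ for all }x\in K^*\Big\}=v_A(y).$$

Since $A'y=Ay$, it follows that $\phi(Ay)\le v_A(y)$.

## 3. Proof of the main results

We begin with three lemmas that hold for every perturbation set and every choice of $e\in\operatorname{int}K$.

**Lemma 3.1.** *If $A\notin\mathcal D$, then $\overline v_A=-\rho(A)$. If $A\in\mathcal D$, then $0<\overline v_A\le\rho(A)$.*

*Proof.* We use two facts: a segment from a set to its complement meets the boundary, and $|s\Delta|\le|\Delta|$ for $0\le s\le1$.

Let $A\notin\mathcal D$. Then no $Ay$ lies in $\operatorname{int}K$, so

$$-v_A(y)=\inf\{|\Delta|:(A+\Delta)y\in K\},\qquad\rho(A)=\inf\{|\Delta|:A+\Delta\in\overline{\mathcal D}\}.$$

The infimum of the first expression over $y\ne0$ is the second.

Let $A\in\mathcal D$, and let $y$ be a strict solution. Then

$$0<v_A(y)=\inf\{|\Delta|:(A+\Delta)y\notin\operatorname{int}K\}\le\inf\{|\Delta|:A+\Delta\notin\mathcal D\}=\rho(A).$$

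All other nonzero $y$ have $v_A(y)\le0$. ∎

For $t>0$ define $\Phi_{A,t}:X^*\times Y^*\to Y^*$ by $\Phi_{A,t}(x,w)=A^*x+tw$.

**Lemma 3.2.** *For every $A$ and every $t>0$:*

(i) *$0\notin\Phi_{A,t}(Z)$ if and only if $A\in\mathcal D$ and $\rho(A)>t$.*

(ii) *$0\notin\Phi_{A,t}(G)$ if and only if $\overline v_A>t$.*

*Proof.* By the dual description of $\mathcal D$, the condition $0\notin\Phi_{A,t}(Z)$ says that $A+t\mathcal U\subseteq\mathcal D$. Since $\mathcal U$ is compact and $\mathcal D$ is open, this inclusion persists when $t$ is increased slightly. This proves (i).

By strict separation, $0\notin\Phi_{A,t}(G)$ if and only if some $y$ satisfies $\langle x,(A+t\Delta)y\rangle>0$ for all nonzero $x\in K^*$ and all $\Delta\in\mathcal U$. This means $(A+t\mathcal U)y\subseteq\operatorname{int}K$. By compactness again, that is equivalent to $v_A(y)>t$. ∎

**Lemma 3.3.** *Suppose that $\beta>0$ and that $\beta\rho(A)\le\overline v_A$ for all $A\in\mathcal D$. Then*

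$$\Psi(x,\beta w)\in\Psi(Z)$$

*for every $(x,w)\in G$ and every linear map $\Psi:X^*\times Y^*\to\mathbb R^m$.*

*Proof.* Fix $(x,w)\in G$ and identify $\mathbb R^m$ with $Y^*$. Write $\Psi(x',w')=B^*x'+Qw'$ with $B\in L(Y,X)$ and $Q\in L(Y^*,Y^*)$. Since $Z$ is compact, the maps $\Psi$ satisfying the conclusion form a closed set. We may therefore assume that $Q$ is invertible. Composing with $Q^{-1}$, we may assume that $Q$ is the identity.

Put $b=\Psi(x,\beta w)$ and $A=B-\langle b,\cdot\rangle e$. Then $A^*x'=B^*x'-b$ whenever $\langle x',e\rangle=1$. In particular $\Phi_{A,\beta}(x,w)=0$, so $\overline v_A\le\beta$ by Lemma 3.2(ii). By hypothesis, either $A\notin\mathcal D$ or $\rho(A)\le1$. Lemma 3.2(i) now gives $0\in\Phi_{A,1}(Z)=\Psi(Z)-b$. ∎

We turn to Theorem 1.1, so let $\mathcal U=\mathcal U_\alpha$. As $\Delta_j$ ranges over the maps of norm at most $\alpha_j$, the vector $\Delta_j^*x_j$ ranges over the ball of radius $\alpha_j\|x_j\|^*$ in $Y^*$; rank-one maps already give the whole ball. Therefore

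$$Z=\Big\{(x,w):x\in K^*,\ \langle x,e\rangle=1,\ \|w\|^*\le\sum_j\alpha_j\|x_j\|^*\Big\}. \tag{3.1}$$

Lemma 3.2(i) then yields the known formula (cf. [12, 14])

$$\frac1{\rho(A)}=\max\Big\{\sum_j\alpha_j\|x_j\|^*:x\in K^*,\ \|A^*x\|^*\le1\Big\},\qquad A\in\mathcal D. \tag{3.2}$$

In particular, $\rho$ is finite on $\mathcal D$. Given Lemma 3.1, Theorem 1.1 follows from the next two propositions. Write $\nu_j$ for the function $\nu$ of the cone $K_j$.

**Proposition 3.4.** *Every $A\in\mathcal D$ satisfies $\theta\rho(A)\le\overline v_A$.*

*Proof.* Put $t=\overline v_A$. By Lemma 3.2(ii), there is $(x,w)\in G$ with $A^*x=-tw$. Writing $(x,w)$ as a convex combination of points of (3.1) shows that

$$\|A^*x\|^*\le t\sum_j\alpha_j\nu_j(x_j). \tag{3.3}$$

Consider an index $j$ with $\alpha_j>0$ and $x_j\ne0$. We claim that

$$S_j=\{u\in K_j^*:A_j^*u=A_j^*x_j\}$$

is an $m$-slice. Take a strict solution $y$, scaled so that $\langle x_j,A_jy\rangle=1$. Put

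$$a=A_jy\in\operatorname{int}K_j,\qquad Pu=A_j^*u-\langle u,a\rangle A_j^*x_j.$$

The map $P$ takes values in the annihilator $y^\perp\subseteq Y^*$, which has dimension $m-1$. The equation defining $S_j$ is equivalent to $\langle u,a\rangle=1$ and $Pu=0$. This proves the claim.

By the definition of $\tau_m(K_j)$, some $x_j'\in S_j$ satisfies $\|x_j'\|^*\ge\theta\nu_j(x_j)$. For all other indices put $x_j'=x_j$. Then $x'\in K^*\setminus\{0\}$ and $A^*x'=A^*x$. By (3.3),

$$\|A^*x'\|^*\le\frac t\theta\sum_j\alpha_j\|x'_j\|^*.$$

Formula (3.2) gives $\rho(A)\le t/\theta$. ∎

**Proposition 3.5.** *If $\beta>0$ and $\beta\rho(A)\le\overline v_A$ for all $A\in\mathcal D$, then $\beta\le\theta$.*

*Proof.* After renumbering the blocks, it suffices to show that $\alpha_1>0$ implies $\beta\le\tau_m(K_1)$. Let $S$ be an $m$-slice of $K_1^*$, given by $a$ and $P$ as in (1.3). Put $\mu=\max_S\|\cdot\|^*$. By homogeneity,

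$$\|u\|^*\le\mu\langle u,a\rangle\qquad(u\in K_1^*\cap\ker P). \tag{3.4}$$

For $j>1$ choose $e_j\in\operatorname{int}K_j$, scaled up so that

$$\alpha_j\|u\|^*\le\alpha_1\mu\langle u,e_j\rangle\qquad(u\in K_j^*). \tag{3.5}$$

Define $Z$ and $G$ using $e=(a,e_2,\dots,e_r)$. Choose unit vectors $y\in Y$ and $y^*\in Y^*$ with $\langle y^*,y\rangle=1$.

Let $u=\sum_iu_i\in S$ with $u_i\in K_1^*\setminus\{0\}$. By (3.1), the points

$$\frac1{\langle u_i,a\rangle}\Big((u_i,0,\dots,0),\ \alpha_1\|u_i\|^*y^*\Big)$$

belong to $Z$. Their convex combination with weights $\langle u_i,a\rangle$ is

$$\Big((u,0,\dots,0),\ \alpha_1\sum_i\|u_i\|^*\,y^*\Big)\in G.$$

Apply Lemma 3.3 to this point and to $\Psi(x,w)=(Px_1,\langle w,y\rangle)$. We obtain $(x',w')\in Z$ with $Px_1'=0$ and $\langle w',y\rangle=\beta\alpha_1\sum_i\|u_i\|^*$. By (3.1), (3.4), and (3.5),

$$\beta\alpha_1\sum_i\|u_i\|^*\le\|w'\|^*\le\sum_j\alpha_j\|x_j'\|^*\le\alpha_1\mu\langle x',e\rangle=\alpha_1\mu.$$

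The point $u$ and its decomposition were arbitrary, so $\beta\sup_S\nu_1\le\mu$. Since $S$ was arbitrary, $\beta\le\tau_m(K_1)$. ∎

*Proof of Theorem 1.2.* Identify $X^*$ with $X$ through the trace inner product. Then $K^*=K$, and the extreme rays of $K$ are generated by the primitive idempotents [9]. The spectral theorem and the inequality $\langle x,z\rangle\le\langle\lambda(x),\lambda(z)\rangle$, valid in every Euclidean Jordan algebra [2], give $\|x\|^*=g^*(\lambda(x))$.

We also have $g^*(\mathbf 1_l)=l/g(\mathbf 1_l)$ for $1\le l\le q$. Indeed, take a maximizer of $\langle\mathbf 1_l,\cdot\rangle$ on the unit ball of $g$. Averaging it over permutations of the first $l$ coordinates and sign changes of the others produces a maximizer proportional to $\mathbf 1_l$.

In particular, $\|x\|^*=\operatorname{tr}(x)/g(\mathbf 1_1)$ on the extreme rays. Proposition 2.2 gives

$$\tau_m(K)=g(\mathbf 1_1)\inf_{x\in E_m\setminus\{0\}}\frac{\|x\|^*}{\operatorname{tr}x}.$$

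Every $x\in E_m$ has rank at most $k$, so

$$\operatorname{tr}x=\langle\lambda(x),\mathbf 1_k\rangle\le\|x\|^*g(\mathbf 1_k),$$

with equality when $x$ is an idempotent of rank $k$. Such an idempotent exists in $E_m$: a face containing an element of rank $k$ contains the $k$ primitive idempotents with positive coefficients in its spectral decomposition, and hence their sum. ∎

For Theorem 1.3 we need to locate a zero of $\Phi_{A,t}$ in a small face of $G$.

**Lemma 3.6.** *Let $\mathcal U$ be any perturbation set, let $A\in\mathcal D$, and suppose that $t=\overline v_A$ is finite. Then $\Phi_{A,t}$ vanishes at a point of some face of $G$ of dimension less than $m$.*

*Proof.* Write $\Phi=\Phi_{A,t}$. For each $s\in(0,t)$ there is a unit vector $y_s$ with $(A+s\mathcal U)y_s\subseteq K$. A limit point $\bar y$ as $s\uparrow t$ satisfies $(A+t\mathcal U)\bar y\subseteq K$. Hence the linear function $\langle\Phi(\cdot),\bar y\rangle$ is nonnegative on $G$.

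By Lemma 3.2(ii), the compact convex set $G\cap\ker\Phi$ is nonempty. Let $z$ be one of its extreme points, and let $F$ be the face of $G$ containing $z$ in its relative interior. The nonnegative function above vanishes at $z$, so it vanishes on $F$. Thus $\Phi(F)\subseteq\bar y^\perp$, a space of dimension $m-1$.

If $\dim F\ge m$, some nonzero direction $d$ parallel to $F$ satisfies $\Phi d=0$. Then $z\pm\epsilon d\in G\cap\ker\Phi$ for small $\epsilon>0$, contradicting extremality. ∎

*Proof of Theorem 1.3.* (a) ⇒ (b). Lemma 3.3 with $\beta=1$ gives $\Psi(Z)=\Psi(G)$ for every linear map $\Psi$ into $\mathbb R^m$.

(b) ⇒ (c). Let $z$ lie in a face $F$ with $\dim F<m$. Choose a linear map $P$ into $\mathbb R^{m-1}$ that is injective on $F$, and consider the compact set

$$T=\{z'\in Z:Pz'=Pz\}.$$

If $z\notin\operatorname{conv}T$, some linear functional $f$ satisfies $f(z)\notin f(T)$. For $\Psi=(P,f)$ we then have $\Psi(z)\in\operatorname{conv}\Psi(Z)\setminus\Psi(Z)$, contrary to (b). So $z$ is a convex combination, with positive weights, of points of $T$. These points lie in $F$, where $P$ is injective. They therefore equal $z$, and $z\in Z$.

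(c) ⇒ (a). By Lemma 3.1, we may assume that $A\in\mathcal D$ and $t=\overline v_A<\infty$. The point given by Lemma 3.6 belongs to $Z$. Lemma 3.2(i) gives $\rho(A)\le t$.

To prove (1.5), note that the descriptions of $v_A$ in the proof of Lemma 3.1 give $v_{A^{[m]}}=v_A$. By that lemma, it remains to show that $\rho(A^{[m]})\le t$ when $A\in\mathcal D$ and $t=\overline v_A<\infty$.

By the theorems of Minkowski and Carathéodory, the point of Lemma 3.6 is a convex combination of at most $m$ extreme points of $G$. These belong to $Z$. Absorbing the weights, we obtain $\Delta^{(i)}\in\mathcal U$ and $x^{(i)}\in K^*$, with the $x^{(i)}$ not all zero, such that

$$\sum_{i=1}^m(A+t\Delta^{(i)})^*x^{(i)}=0.$$

So a perturbation of $A^{[m]}$ of size at most $t$ has no strict solution, as required.

Finally, let $X=Y=\mathbb R^m$ be Euclidean, with $r=1$, $\alpha_1=1$, $K=\mathbb R^m_+$, and $A$ the identity. Then $\overline v_A=m^{-1/2}$. Any $l$ nonnegative vectors satisfy $\|\sum_i x^{(i)}\|_2\ge l^{-1/2}\sum_i\|x^{(i)}\|_2$. By (3.2), $\rho(A^{[l]})\ge l^{-1/2}>\overline v_A$ for $l<m$. ∎

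The proof of Theorem 1.4 uses the *label cover* problem. Write $[R]=\{1,\dots,R\}$. An instance is a bipartite graph $(V,E)$ without isolated vertices, together with a map $\pi_h:[R]\to[R]$ for each edge $h=(s,s')$. A labeling $\ell:V\to[R]$ *satisfies* $h$ if $\pi_h(\ell(s))=\ell(s')$. The PCP theorem [1] and parallel repetition [16] give the following result.

*For every $\delta>0$ there is a constant $R$ such that it is NP-hard to distinguish instances in which some labeling satisfies all edges from instances in which every labeling satisfies at most $\delta|E|$ edges.*

*Proof of Theorem 1.4.* We first fix constants that do not depend on the instance. Choose $\gamma'\in(\tau(K_0),\gamma)$. By (2.1) and the density of rational points in $K_0^*$, there are rational $u_1,\dots,u_d\in K_0^*$ such that

$$\bar u=\frac1d\sum_iu_i\quad\text{and}\quad H=\frac1d\sum_i\|u_i\|^*\quad\text{satisfy}\quad\|\bar u\|^*<\gamma'H.$$

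Choose a rational $e_0\in\operatorname{int}K_0$ with $\|u\|^*\le\langle u,e_0\rangle$ on $K_0^*$. Choose $c$ with $\|\cdot\|^*\le c\|\cdot\|_2$, and put $D=\max_i\|u_i-\bar u\|_2$. Fix a rational $\delta\in(0,1)$ so small that

$$(1+\delta)\|\bar u\|^*+cD\sqrt{6\delta}+(c+4)\delta\le\gamma'H. \tag{3.6}$$

Take a label cover instance for this $\delta$. We define $A$ through its adjoint. A dual vector $x$ has a block $x_{s,i}\in\mathbb R^n$ for each $s\in V$ and $i\in[R]$. It also has a block $x_{h,f}\in\mathbb R^n$ for each $h\in E$ and each function $f:[R]\to[d]$. There are $N=|E|d^R$ blocks of the second kind. Fix $s_0\in V$ and define the linear forms

$$p_{s,i}=\delta^{-1}\langle x_{s,i},e_0\rangle,\qquad\sigma=\sum_ip_{s_0,i}.$$

The vector $A^*x$ consists of $\sigma$, followed by

$$\begin{aligned}
&\delta^{-1}\Big(\sum_ip_{s,i}-\sigma\Big)&&(s\in V),\\
&\delta^{-1}\Big(p_{s',l}-\sum_{i\in\pi_h^{-1}(l)}p_{s,i}\Big)&&(h=(s,s')\in E,\ l\in[R]),\\
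&\delta^{-1}\Big(x_{h,f}-\sum_lp_{s',l}\,u_{f(l)}\Big)&&(h=(s,s')\in E,\ f:[R]\to[d]).
\end{aligned}$$

The matrix $A$ is rational and can be constructed in polynomial time. If $x\in K^*$ and $A^*x=0$, then all $p_{s,i}$ vanish, and hence $x=0$. So $A\in\mathcal D$. Let $\omega(A)$ denote the maximum in (3.2) with unit weights.

*Case 1: some labeling $\ell$ satisfies all edges.* Choose $x_{s,i}\in K_0^*$ so that $p_{s,i}=1$ for $i=\ell(s)$ and $p_{s,i}=0$ otherwise. For $h=(s,s')$ put $x_{h,f}=u_{f(\ell(s'))}$. Then $A^*x=(1,0,\dots,0)$, and so

$$\omega(A)\ge NH.$$

*Case 2: every labeling satisfies at most $\delta|E|$ edges.* Let $x\in K^*$ with $\|A^*x\|_2\le1$. Each scalar or vector listed in $A^*x$ has Euclidean norm at most one. In particular, the vectors $p_s=(p_{s,i})_i$ are nonnegative and satisfy $\sum_ip_{s,i}\le1+\delta\le2$.

Label the vertices independently at random, giving $s$ the label $i$ with probability at least $p_{s,i}/2$. An edge $h=(s,s')$ is satisfied with probability at least

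$$\frac14\sum_lp_{s',l}\sum_{i\in\pi_h^{-1}(l)}p_{s,i}\ \ge\ \frac14\big(\|p_{s'}\|_2^2-2\delta\big).$$

Hence the average of $\|p_{s'}\|_2^2$ over the edges is at most $6\delta$.

For a uniformly random $f$, the vectors $u_{f(l)}-\bar u$ are independent and have mean zero. Therefore

$$\mathbb E_f\Big\|\sum_lp_{s',l}(u_{f(l)}-\bar u)\Big\|_2^2\le D^2\|p_{s'}\|_2^2.$$

The last group of coordinates of $A^*x$ gives

$$\|x_{h,f}\|^*\le(1+\delta)\|\bar u\|^*+c\Big\|\sum_lp_{s',l}(u_{f(l)}-\bar u)\Big\|_2+c\delta.$$

By the Cauchy–Schwarz inequality, the average of $\|x_{h,f}\|^*$ over all $(h,f)$ is at most $(1+\delta)\|\bar u\|^*+cD\sqrt{6\delta}+c\delta$. The remaining blocks contribute

$$\sum_{s,i}\|x_{s,i}\|^*\le\delta\sum_{s,i}p_{s,i}\le2\delta|V|\le4\delta N.$$

By (3.6),

$$\omega(A)\le\gamma'NH.$$

For unit weights, an estimate $\xi$ as in the theorem satisfies $N\xi\le1/H$ in Case 1 and $N\xi\ge\gamma/(\gamma'H)$ in Case 2. Comparing $N\xi$ with a fixed rational number strictly between these constants distinguishes the cases.

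For the other two choices of weights, we make the norms of the blocks nearly equal. Given a positive integer $M$, define a system $A'$ with $2r$ blocks by

$$A'^*(x,x')=\big(A^*x,\ M(x-x')\big).$$

Then $A'\in\mathcal D$, and

$$2\omega(A)\le\omega(A')\le2\omega(A)+cr/M.$$

The first inequality follows by taking $x'=x$, and the second from $\|x_j-x'_j\|_2\le1/M$.

The blocks of $A'$ are $(y,z)\mapsto A_jy+Mz_j$ and $(y,z)\mapsto-Mz_j$. Let $\kappa=\max\{\|a\|:a\in\mathbb R^n,\ \|a\|_2\le1\}$ and $L=\max_j\|A_j\|$. Under either choice, every weight of $A'$ lies in $[M\kappa,M\kappa+L]$. Fix $\gamma''\in(\gamma',\gamma)$. In polynomial time we can choose $M$ so large that

$$(M\kappa+L)(2\gamma'NH+cr/M)\le2\gamma''M\kappa NH.$$

By (3.2), $1/\rho(A')$ is at least $2M\kappa NH$ in Case 1 and at most $2\gamma''M\kappa NH$ in Case 2. Since $\gamma''<\gamma$, comparing $MN\xi$ with a fixed rational number again distinguishes the cases. ∎

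## References

[1] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, *Proof verification and the hardness of approximation problems*, J. ACM, 45 (1998), pp. 501–555.

[2] M. Baes, *Convexity and differentiability properties of spectral functions and spectral mappings on Euclidean Jordan algebras*, Linear Algebra Appl., 422 (2007), pp. 664–700.

[3] S. Barov, J. Cobb, and J. J. Dijkstra, *On closed sets with convex projections*, J. London Math. Soc. (2), 65 (2002), pp. 154–166.

[4] A. Barvinok, *Problems of distance geometry and convex properties of quadratic maps*, Discrete Comput. Geom., 13 (1995), pp. 189–202.

[5] M. Bellare and P. Rogaway, *The complexity of approximating a nonlinear program*, Math. Program., 69 (1995), pp. 429–441.

[6] D. Bertsimas, V. Goyal, and B. Y. Lu, *A tight characterization of the performance of static solutions in two-stage adjustable robust linear optimization*, Math. Program., 150 (2015), pp. 281–319.

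[7] D. Cheung and F. Cucker, *A new condition number for linear programming*, Math. Program., 91 (2001), pp. 163–174.

[8] D. Cheung, F. Cucker, and J. Peña, *A condition number for multifold conic systems*, SIAM J. Optim., 19 (2008), pp. 261–280.

[9] J. Faraut and A. Korányi, *Analysis on Symmetric Cones*, Clarendon Press, Oxford, 1994.

[10] U. Feige and L. Lovász, *Two-prover one-round proof systems: Their power and their problems*, in Proceedings of the 24th ACM Symposium on Theory of Computing, 1992, pp. 733–744.

[11] R. M. Freund and J. R. Vera, *Some characterizations and properties of the "distance to ill-posedness" and the condition measure of a conic linear system*, Math. Program., 86 (1999), pp. 225–260.

[12] A. S. Lewis, *The structured distance to ill-posedness for conic systems*, Math. Oper. Res., 29 (2004), pp. 776–785.

[13] G. Pataki, *On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues*, Math. Oper. Res., 23 (1998), pp. 339–358.

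[14] J. Peña, *A characterization of the distance to infeasibility under block-structured perturbations*, Linear Algebra Appl., 370 (2003), pp. 193–216.

[15] J. Peña and V. Roshchina, *A data-independent distance to infeasibility for linear conic systems*, SIAM J. Optim., 30 (2020), pp. 1049–1066.

[16] R. Raz, *A parallel repetition theorem*, SIAM J. Comput., 27 (1998), pp. 763–803.

[17] J. Renegar, *Linear programming, complexity theory and elementary functional analysis*, Math. Program., 70 (1995), pp. 279–351.
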